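\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf 1}
\newcommand{\bF}{\overline F}
\newcommand{\kP}{\mathsf P}
\newcommand{\kR}{\mathsf R}
\newcommand{\kG}{\mathsf G}
\newcommand{\kB}{\mathsf B}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tail Asymptotics for the Multi-Server Retrial Queue with Priorities:\\
Bursts of Long Services and the Limits of Tail Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
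\maketitle

\begin{abstract}
We consider a stable $c$-server queue with $K$ types of Poisson customers under non-preemptive priority, in which blocked customers of the lowest type retry from an orbit. Every service time distribution is spread out and either is regularly varying or has all moments, at least one is regularly varying, and no cumulative load is an integer. For all $c$ and $K$ we obtain the exact tail asymptotics of the stationary number of customers in each queue and in the orbit.

With several servers, long services can starve the very type that supplies them. The most likely cause of a long queue may then include a \emph{burst} of long services, all started within a bounded time of one another. This leads to an explicit tail index of a new form, and shows that additional traffic can make a tail lighter. We also examine the tail equivalence between systems with and without retrials. It holds for the two lowest types, for any number of servers. It fails in a system with two servers and three types, where slow retrials reduce the tail of the top-priority queue by an arbitrarily large constant factor.
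\end{abstract}

\section{Introduction}\label{sec:1}

Call centres, cellular networks and computing clusters have several servers, customers of unequal priority, and blocked customers who try again later. Their service times are often heavy-tailed. Models with all these features have no known explicit solution, yet two questions about them are basic. How well does priority protect one type of customer from the long services of another? Do retrials affect the answer?

We study these questions for the following system with $c$ identical servers. For $1\le j\le K$, Type-$j$ customers arrive in independent Poisson streams of rate $\lambda_j>0$. Their service times are independent, with distribution $F_j$ on $(0,\infty)$ and mean $\beta_j$. Put
\[
\rho_j=\lambda_j\beta_j,\qquad \sigma_0=0,\qquad \sigma_j=\rho_1+\dots+\rho_j,\qquad \lambda=\lambda_1+\dots+\lambda_K,
\]
and assume $\sigma_K<c$. An arrival who finds an idle server takes it. A blocked customer of Type $j<K$ joins the $j$th queue, which is served in order of arrival. Services are never interrupted, and a released server turns to the non-empty queue with the smallest index. A blocked Type-$K$ customer joins the orbit and retries at rate $\mu$, independently of the others, until finding an idle server. The value $\mu=\infty$ stands for the system without retrials, in which the orbit is an ordinary queue of lowest priority. We write $Q_j$ for the stationary number of waiting Type-$j$ customers.

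For $c=1$ and $K=2$ this is the model of Falin, Artalejo and Martin~\cite{FAM}. Liu and Zhao~\cite{LZ} found its tail asymptotics under regular variation, conditionally on the server's status, by decomposing the generating functions of \cite{FAM}; see also Walraevens, Claeys and Phung-Duc~\cite{WCP}. A recurring conclusion for heavy-tailed retrial queues is \emph{tail equivalence}: the queue length has the same tail with and without retrials. It was proved for various single-server systems by Shang, Liu and Li~\cite{SLL}, Yamamuro~\cite{Yam}, Masuyama~\cite{Mas}, and Liu, Min and Zhao~\cite{LMZ}. With several servers and general service times the generating functions are unavailable. The tail results for multi-server retrial queues that we know of concern light tails; see \cite{LZ10} and the survey \cite{PD}.

For the first-come first-served multi-server queue, the dependence of the tail on the integer part of the load goes back to Whitt~\cite{Whitt} and Scheller-Wolf~\cite{SW}. Foss and Korshunov found exact asymptotics for two servers \cite{FK06}. For $c$ servers and a non-integer load $\rho$ they found the order of the tail \cite{FK12}: a long delay is caused by $k=\lceil c-\rho\rceil$ long services, and service times of tail index $a$ give the index $k(a-1)$. Blanchet and Murthy~\cite{BM} treated two servers at load one. Zwart, Borst and Mandjes~\cite{ZBM} obtained exact asymptotics involving several big jumps for fluid queues. Recently, Li, Harchol-Balter and Scheller-Wolf~\cite{SPLIT,Dyna} designed tail-optimal scheduling policies for the heavy-tailed $M/G/c$ queue. We know of no corresponding results for the present model.

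Our standing assumptions are A1--A3 of Section~\ref{sec:2}. Each $F_j$ is spread out. It is either regularly varying with tail index $a_j>1$, or has all moments, in which case $a_j=\infty$. Some $a_j$ is finite, and none of $\sigma_1,\dots,\sigma_K$ is an integer. Under these assumptions we obtain the following results.
\begin{description}
\item[Queues and orbit.] We find the exact asymptotics of $P\{Q_i>x\}$ for all $c$, $K$, $i$ and $\mu$ (Theorem~\ref{thm:main}). The tail is regularly varying with index $-\kappa_i$, where
\begin{equation}\label{eq:kappa}
\kappa_i=\min_{1\le p\le k}\Big\{\sum_{r=1}^{p}(\alpha_r-1)+(k-p)\alpha_p\Big\},\qquad
k=\lceil c-\sigma_i\rceil,
\end{equation}
and $\alpha_r=\min\{a_j:\sigma_{j-1}<c-r+1\}$ (Theorem~\ref{thm:index}).
\item[Waiting times and servers' status.] We find the waiting time tails in the queues, the tail of the orbit when a server is idle, and the tail of $Q_1$ when all servers are held by one heavy-tailed type of lower priority (Theorem~\ref{thm:status}).
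\item[Tail equivalence.] It always holds for Types $K$ and $K-1$ (Theorem~\ref{thm:equiv}). It can fail for Type~1 when $c=2$ and $K=3$ (Theorem~\ref{thm:fail}).
\end{description}

The main new phenomenon is the term $(k-p)\alpha_p$ in (\ref{eq:kappa}). Take two servers and three types, with $\rho_1<1$. Let Types 1 and 2 be light-tailed and let Type~3 have tail index $a$. A long Type-1 queue requires long Type-3 services at both servers. If $\rho_1+\rho_2<1$, the second can start at any time during the first, and $\kappa_1=2a-2$, as \cite{FK12} would suggest. If $\rho_1+\rho_2>1$, the first long service leaves the other server overloaded by Types 1 and 2, and Type~3 is soon shut out. The second long service must then start almost at once, and $\kappa_1=2a-1$. In particular, for $1<a<3/2$, \emph{adding} Type-2 traffic turns an infinite mean waiting time of Type~1 into a finite one. The chance of such a burst depends on how soon the next Type-3 customer tries for a server, which is how $\mu$ enters the leading term.

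The fluid picture with $k$ blocked servers comes from \cite{Whitt,FK12}, and we integrate over the positions and sizes of the jumps as in \cite{FK06,ZBM}. The additional difficulty here is that each long service changes the rate at which further ones can start. We handle it by an exact decomposition, in which the servers holding long services are frozen one after another.

Section~\ref{sec:2} gives the assumptions and studies the system with some servers removed. Section~\ref{sec:3} develops the decomposition. Section~\ref{sec:4} derives the tail asymptotics and ends with an interpretation. Standard results used in the proofs are stated in the appendix.

\section{Preliminary}\label{sec:2}

\subsection{Assumptions on service times and loads}

Write $\bF_j=1-F_j$. The following assumptions are in force throughout.
\begin{description}
\item[A1.] {\it Each type is heavy or light, and at least one is heavy. Type $j$ is heavy if $\bF_j$ is regularly varying with index $-a_j$, $1<a_j<\infty$. It is light if $F_j$ has all moments, and then $a_j=\infty$.}
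\item[A2.] {\it None of $\sigma_1,\dots,\sigma_K$ is an integer.}
\item[A3.] {\it Each $F_j$ is spread out, that is, some convolution power of $F_j$ has an absolutely continuous component.}
\end{description}
Any distribution with a density satisfies A3. We fix $a_0\in(1,2)$ with $a_0<\min_ja_j$ and put $\bF=\max_j\bF_j$, so that $\bF(x)=O(x^{-a_0})$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

\subsection{The system at admission epochs}

We need the same system with any number $m\le c$ of servers, although it may then be unstable. A state is $z=(q,u)$, where $q=(q_1,\dots,q_K)$ counts the waiting customers and $0\le u_1\le\dots\le u_m<\infty$ are the residual service times. An \emph{admission} is the start of a service. Simultaneous admissions are made one at a time, so we allow $u_1=0$ while a queue is non-empty.

Let $T_n$ and $J_n$ be the epoch and type of the $n$th admission, and $Z_n$ the state just after it, with $T_0=0$ and $Z_0$ the initial state. Let $A_j(t)$ count the Type-$j$ admissions in $[0,t]$, and let $A=\sum_jA_j$. We build the process from an input $\omega$ with the following independent components:
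\begin{itemize}
\item the initial state and the arrival processes $\Lambda_j(t)$;
\item for $\mu<\infty$, a unit Poisson process $\Pi$ such that $\Pi\big(\mu\int_0^tQ_K(s)\one\{u_1(s)=0\}ds\big)$ counts the successful retrials;
\item an array of independent variables $S_{n,j}\sim F_j$, the $n$th admitted customer receiving the service time $S_{n,J_n}$.
\end{itemize}
The pair $(T_n,J_n)$ does not depend on rows $n,n+1,\dots$ of the array. Hence the successive service times of the different types form independent i.i.d.\ sequences, independent of the arrivals. (A sequence that terminates is continued by independent variables.)

Choose $\delta_0>0$ with $P\{\min_jS_{n,j}\ge\delta_0\}\ge1/2$. Let $n^*(t)$ be the index of the $(c\lfloor t/\delta_0\rfloor+2c+1)$th row whose entries are all at least $\delta_0$. A server starts at most $\lfloor t/\delta_0\rfloor+1$ services of such length in $[0,t]$. So, for every initial state, and even after any $c$ entries of the array have been altered,
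\begin{equation}\label{eq:count}
A(t)<n^*(t),\qquad P\{n^*(t)>n\}\le Ce^{Ct-\gamma n},\qquad E\,n^*(t)^p\le C_p(1+t)^p\quad(p\ge1).
\end{equation}
The last two bounds hold because $n^*(t)$ is negative binomial.

One step of the chain $(T_n,Z_n)$ is as follows. Wait for the time $u_1$ and add the arrivals to $q$. If a queue is now non-empty, admit from the first such queue. Otherwise wait for a further exponential time of rate $\lambda+\mu q_K$, with $\infty\cdot0=0$. Then admit a new Type-$j$ customer with probability $\lambda_j/(\lambda+\mu q_K)$, and an orbiting customer with the remaining probability.

This description extends to $q\in\{0,1,\dots,\infty\}^K$, an infinite orbit supplying a customer without delay. We give $\{0,1,\dots,\infty\}$ its usual compact topology, call $z$ \emph{finite} if all $q_j$ are finite, and put
\[
\X_m=\{z: q_j<\infty\text{ whenever }\sigma_j<m\},\qquad
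\X_m^*=\{z\in\X_m: q_j=\infty\text{ whenever }\sigma_j>m\}.
\]
Let $\kP(z;dt,dz')$ be the law of $(T_1,Z_1)$. Let $\kR_j(z;dt,dz')$ be the same law restricted to $\{J_1=j\}$, with the server that takes the customer deleted from $z'$. Thus $\kR_j$ leads from $\X_m$ to $\X_{m-1}$. It describes an admission that is \emph{frozen}, that is, given an infinite service time.

By the description above, $\kP$ and $\kR_j$ are weakly continuous in $z$. Indeed, the arrival counts depend continuously on $u_1$, and as $q_K\to\infty$ the exponential time tends to zero and the orbit wins with probability tending to one. In products of kernels the times are added. When a kernel acts on a function of the state alone, time is integrated out.

\subsection{Fluid approximation and stability}

Put $V_j=\sum_{l\le j}\beta_lQ_l$, with $V_0=0$. Given $\eps$ and $x$, call a customer \emph{long} if its service time exceeds $\eps x$, and \emph{short} otherwise. For customers in service at the initial time we use the residual service time. Let $N(t)$ be the number of long customers in service, and define
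\begin{equation}\label{eq:fluid}
X_j(t)=\int_0^t(\sigma_j-m+N(s))\,ds,\qquad
v_j(t)=\max\Big\{V_j(0)+X_j(t),\ \sup_{0\le s\le t}\big(X_j(t)-X_j(s)\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:fluid}
Let $\delta,M>0$. There is $\eps_0>0$ such that, for all $\eps\le\eps_0$ and $H>0$, there is $x_0$ with
\[
P_z\Big\{\sup_{t\le Hx}|V_j(t)-v_j(t)|>\delta x\Big\}\le x^{-M}
\]
for all $x\ge x_0$, all $j$ and all finite $z$. For $j<K$, neither $\eps_0$ nor $x_0$ depends on $\mu$.
\end{lemma}

\begin{proof}
Let $\eta>0$, to be chosen in terms of $\delta$, and let $\eps\le\eta$. For a large constant $C_H$ consider the following events.
\begin{itemize}
\item[(i)] $A(Hx)\le C_Hx$, and $|\Lambda_l(t)-\lambda_lt|\le\eta x$ for all $l$ and $t\le Hx$.
\item[(ii)] For every $l$, the successive Type-$l$ service times $S_1,S_2,\dots$ satisfy
$|\sum_{r\le n}S_r\one\{S_r\le\eps x\}-n\beta_l|\le\eta x$ for all $n\le C_Hx$.
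\item[(iii)] $\mu\int_0^{Hx}Q_K(s)\one\{u_1(s)=0\}ds\le2C_Hx$. This is needed only if $j=K$ and $\mu<\infty$.
\end{itemize}
Event (i) fails with exponentially small probability. So does (iii), since its failure on (i) implies $\Pi(2C_Hx)\le C_Hx$. In (ii), truncation changes the mean of each sum by $o(x)$, and the total variance is $O(x^{3-a_0})$. Lemma~\ref{app:bennett}, with bound $\eps x$ and deviation $\eta x/2$, shows that (ii) fails with probability $O(x^{-(a_0-1)\eta/(2\eps)})$. This is $o(x^{-M})$ for small $\eps$, whatever $H$ is.

Suppose that (i)--(iii) hold. Let $B_l(t)$ be the server time spent by time $t$ on short Type-$l$ customers admitted in $[0,t]$. Then $|B_l(t)-\beta_lA_l(t)|\le(\eta+c\eps)x$. The function
\[
Y(t)=\int_0^t(m-N(s))\,ds-\sum_{l\le j}B_l(t)
\]
is continuous and non-decreasing. Put $\hat V=V_j(0)+X_j+Y$. Since $V_j=V_j(0)+\sum_{l\le j}\beta_l(\Lambda_l-A_l)$, we have $|V_j-\hat V|\le C_1\eta x$ on $[0,Hx]$, where $C_1$ depends only on $c$, $K$ and the $\beta_l$. In particular $\hat V\ge-C_1\eta x$, and the monotonicity of $Y$ gives $\hat V\ge v_j-C_1\eta x$.

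For the opposite bound, suppose $\hat V(t)>(C_1+1)\eta x$. Let $s$ be the last time before $t$ with $\hat V(s)\le(C_1+1)\eta x$, or $s=0$ if there is none. On $(s,t]$ we have $V_j>\eta x$, so no customer of a type greater than $j$ is admitted. Hence $Y$ grows there only through short customers already in service at time $s$, who contribute at most $c\eps x$, and through idleness. Idleness on $(s,t]$ requires $j=K$, $\mu<\infty$ and $\beta_KQ_K>\eta x$. By (iii) it lasts at most $2C_H\beta_K/(\mu\eta)$. Therefore
\[
\hat V(t)\le v_j(t)+(C_1+1+c)\eta x+O(1).
\]
It remains to take $\eta=\delta/(2C_1+c+2)$.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $0\le j\le K$, $\sigma_j<m$ and $R<\infty$. Then $V_j(t)$ and $u_m(t)$ are tight, uniformly over $t\ge0$ and over finite initial states with $V_j(0)\le R$ and $u_m\le R$. For $j<K$ this is also uniform in $\mu$.
\end{lemma}

\begin{proof}
By (\ref{eq:count}), each unit interval contains on average at most $C$ admissions. So for $y>R$,
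\[
P\{u_m(t)>y\}\le C\sum_{n\ge0}\bF(y+n)=O(y^{1-a_0}).
\]
Use Lemma~\ref{lem:fluid} with $\delta=1/2$, $M=1$ and $H=2/(m-\sigma_j)$. A given window of length at most $Hx$ contains a long customer with probability $O(x^{1-a_0})$. In the absence of long customers, $v_j$ decreases at rate $m-\sigma_j$ until it reaches zero. Hence, for large $x\ge2R$,
\[
P\{V_j(t)>x\}\le\one\{t\ge Hx\}\,P\{V_j(t-Hx)>2x\}+Cx^{1-a_0}.
\]
The iteration stops after finitely many steps and gives $P\{V_j(t)>x\}=O(x^{1-a_0})$.
\end{proof}

Take $m=c$ and $j=K$. From a bounded set of finite states, the system is empty after a fixed time with probability bounded away from zero. By Lemma~\ref{lem:tight}, the probability of being empty at time $t$ therefore has a positive lower limit. The cycles between entrances to the empty state thus have finite mean. Their length has a density, since it includes an exponential idle period. So the process converges to a stationary regime, which we define on the whole time axis.

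\subsection{Starved types and admission rates}

If $\sigma_{j-1}>m$, the types ahead of Type $j$ overload the $m$ servers. The next lemma shows that Type $j$ is then shut out exponentially fast, whatever the service tails are.

\begin{lemma}\label{lem:starve}
Let $\sigma_{j-1}>m$. Start from any finite state and freeze any prescribed set of at most $m$ admissions. Then
\[
P\{\text{a Type-$j$ customer is admitted after time }t\}\le Ce^{-\gamma t},\qquad P\{J_n=j\}\le Ce^{-\gamma n}.
\]
The constants do not depend on the state, the frozen set, $\mu$ or $\lambda_j$. They remain valid if $\lambda_1,\dots,\lambda_{j-1}$ are increased.
\end{lemma}

\begin{proof}
Choose $y_0$ with $\sum_{l<j}\lambda_lE\min(S_{1,l},y_0)>m$. Let $Y^*(t)$ be the sum, over $l<j$, of the first $\Lambda_l(t)$ Type-$l$ service times, taken before freezing and each capped at $y_0$. This is a compound Poisson process with bounded jumps and drift greater than $m$.

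If a Type-$j$ customer is admitted at time $s$, the queues ahead of it are empty, so $A_l(s)\ge\Lambda_l(s)$ for $l<j$. All but at most $m$ admitted customers have left by time $s$. Hence $Y^*(s)\le m(s+y_0)$. The first probability is thus at most
\[
\sum_{n\ge\lfloor t\rfloor}P\{Y^*(n)\le m(n+1+y_0)\}\le Ce^{-\gamma t},
\]
by Chernoff's bound. If $J_n=j$, then either Type $j$ is admitted after time $\eta n$, or $A(\eta n)\ge n$. For small $\eta$, the second bound follows from the first and (\ref{eq:count}).
\end{proof}

The long-run admission rate of Type $j$ with $m$ servers turns out to be
\begin{equation}\label{eq:flow}
\lambda_j^{[m]}=\frac{\min(\sigma_j,m)-\min(\sigma_{j-1},m)}{\beta_j}.
\end{equation}

\begin{lemma}\label{lem:erg}
For $1\le m\le c$, the kernel $\kP$ has a unique invariant measure $\pi_m$ on $\X_m^*$ of total mass $\sum_j\lambda_j^{[m]}$, and $\pi_m(\kR_j1)=\lambda_j^{[m]}$. If the finite states $z_x$ stay in a compact subset of $\X_m$, then for every $s>0$,
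\[
\zeta_x:=\frac1x\sum_{n\ge0}P_{z_x}\{T_n\le sx,\ Z_n\in\cdot\,\}\longrightarrow s\,\pi_m\quad\text{weakly on $\X_m$, as }x\to\infty.
\]
\end{lemma}

\begin{proof}
\emph{Uniqueness.} We show that, for any $z,z'\in\X_m^*$, the measures $\sum_n\kP^n(z,\cdot)$ and $\sum_n\kP^n(z',\cdot)$ are not mutually singular. If $\sigma_K<m$, this holds because both systems can become empty.

Otherwise let $h$ be the first type with $\sigma_h>m$, and condition on the absence of arrivals in $[0,t]$. After finitely many admissions the queues ahead of Type $h$ are empty. From then on the servers follow independent delayed renewal processes with distribution $F_h$. By A3 and Lemma~\ref{app:renewal}, the conditional law of the state at time $t$ converges in total variation. In the limit, $q_1=\dots=q_{h-1}=0$ and $u$ is an ordered sample from the density $\bF_h/\beta_h$. So, for large $t$, the laws at time $t$ of the two systems overlap, and so do their laws after the next admission.

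Two different invariant probabilities would yield two mutually singular ones, namely the normalized positive and negative parts of their difference. Typical points $z,z'$ of these would contradict what has just been shown.

\emph{Convergence.} For each $\eps$, with probability tending to one there is no long customer in $[0,sx]$. Also $V_j(0)$ is bounded when $\sigma_j<m$. So Lemma~\ref{lem:fluid} gives $V_j(t)-V_j(0)=(\sigma_j-m)^+t+o(x)$ for all $j$, and therefore
\begin{equation}\label{eq:lln}
A_j(t)=\lambda_j^{[m]}t+o(x),
\end{equation}
uniformly on $[0,sx]$, in probability. By (\ref{eq:count}) this also holds in mean. The mass of $\zeta_x$ thus tends to $s\sum_j\lambda_j^{[m]}$, and $\zeta_x(\kR_j1)=x^{-1}(EA_j(sx)+O(1))\to s\lambda_j^{[m]}$.

By Lemma~\ref{lem:tight} and (\ref{eq:count}), for each $\eta>0$ there is a compact subset of $\X_m$ that contains all states visited in any given unit interval with probability at least $1-\eta$. By the Cauchy--Schwarz inequality, the expected number of admissions in that interval with $Z_n$ outside the set is at most $C\sqrt\eta$. Hence $(\zeta_x)$ is tight.

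If $\sigma_j>m$, then $\lambda_j^{[m]}<\lambda_j$, and $Q_j(t)\ge(\lambda_j-\lambda_j^{[m]})t+o(x)$ by (\ref{eq:lln}). Thus $\zeta_x\{q_j\le R\}\to0$ for every $R$, and every limit point of $\zeta_x$ is carried by $\X_m^*$. Finally, for bounded continuous $f$,
\[
\zeta_x(\kP f)-\zeta_x(f)=x^{-1}E\big[f(Z_{A(sx)+1})-f(Z_0)\big]\to0.
\]
Since $\kP f$ is continuous, every limit point is invariant. This proves both existence and convergence.
\end{proof}

\begin{remark}\label{rem:pi}
If $\sigma_K<m$, then $\pi_m$ is the intensity, per unit time, of the states just after admissions in the stationary $m$-server system. If $\sigma_K>m$, then $q_K=\infty$ on $\X_m^*$. In that case neither $\pi_m$ nor the evolution from a state of $\X_m^*$ depends on $\mu$.
\end{remark}

\section{Stochastic decomposition by freezing servers}\label{sec:3}

In this section the system has $c$ servers. A \emph{word} is a sequence of types $w=(j_1,\dots,j_k)$ with $1\le k\le c$. A \emph{$w$-tuple} consists of $k$ customers of Types $j_1,\dots,j_k$, admitted in this order, who are all in service just after the last of them is admitted. We separate the service times of such a tuple from its admission epochs, and then determine the large-scale distribution of the epochs.

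\subsection{Decomposition for tuples}

For $\bn=(n_1<\dots<n_k)$ and $y\in(0,\infty]^k$, let $\omega^{\bn,y}$ be the input $\omega$ with $S_{n_r,j_r}$ replaced by $y_r$ for each $r$. Run the system with the input $\omega^{\bn,\infty}$, in which all $y_r$ are infinite. In that system let $\mathcal E(\bn)$ be the event that $J_{n_r}=j_r$ for all $r$, and let $\tau_r=T_{n_r}$. Define a measure on $[0,\infty)^k$ by
\[
\M_z^w(\cdot)=\sum_{\bn}P_z\{\mathcal E(\bn),\ (\tau_1,\dots,\tau_k)\in\cdot\,\}.
\]
The following identity is a formula of Campbell--Mecke type.

\begin{lemma}\label{lem:dec}
Starting from a finite state $z$, the expected number of $w$-tuples with admission epochs in $d\tau$ and service times in $dy$ is
\[
\one\{\tau_r+y_r>\tau_k\text{ for all }r\}\ \M_z^w(d\tau)\prod_{r=1}^kF_{j_r}(dy_r).
\]
\end{lemma}

\begin{proof}
The inputs $\omega^{\bn,y}$ and $\omega^{\bn,\infty}$ generate the same evolution until one of the replaced services ends. Hence
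\begin{equation}\label{eq:iff}
\text{admissions $\bn$ form a $w$-tuple under }\omega^{\bn,y}
\iff\mathcal E(\bn)\text{ holds and }\tau_r+y_r>\tau_k\text{ for all }r,
\end{equation}
and in this case their epochs are the $\tau_r$. If the $y_r\sim F_{j_r}$ are independent of each other and of $\omega$, then $\omega^{\bn,y}$ has the same law as $\omega$. Summing over $\bn$ completes the proof.
\end{proof}

Put $\kG=\sum_{n\ge0}\kP^n$. By the Markov property, $\M_z^w$ is the measure of the epochs of the $\kR$-steps in the product
\begin{equation}\label{eq:product}
\kG\kR_{j_1}\kG\kR_{j_2}\cdots\kG\kR_{j_k},
\end{equation}
started at $z$. The factor $\kG\kR_{j_r}$ acts on a system with $m_r=c-r+1$ servers.

\subsection{Blocks and their rates}

\begin{definition}
Position $r$ of $w$ is \emph{free} if $\sigma_{j_s-1}<m_r$ for every $s\ge r$. Position~1 is always free. Cutting $w$ in front of each free position divides it into $d=d(w)$ \emph{blocks}. We write $b(r)$ for the number of the block containing position $r$. A block of length at least two is a \emph{burst}.
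\end{definition}

Thus a position is free if none of the types still to come is starved when the preceding admissions are frozen.

Consider a block occupying positions $r,\dots,s$, and define
\[
\kB=\kR_{j_r}\kG\kR_{j_{r+1}}\cdots\kG\kR_{j_s}.
\]
This kernel records the epochs of its $\kR$-steps and the final state. The \emph{rate} of the block is $\pi_{m_r}(\kB1)$. We let
\begin{equation}\label{eq:nu}
\nu(w)=\text{the product of the rates of the blocks of }w.
\end{equation}
By Lemma~\ref{lem:erg}, a block of length one has the explicit rate $\lambda_{j_r}^{[m_r]}$.

\begin{lemma}\label{lem:block}
The kernel $\kB$ has bounded mass and is weakly continuous on $\X_{m_r}$. The rate of the block is finite and strictly positive.
\end{lemma}

\begin{proof}
Let $r<r'\le s$. Position $r'$ is not free, so by A2 there is $s'\ge r'$ with $\sigma_{j_{s'}-1}>m_{r'}$. We must have $s'\le s$. Otherwise position $s+1$, which is free, would give $\sigma_{j_{s'}-1}<m_{s+1}<m_{r'}$.

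Given $l_{r+1},\dots,l_s\ge0$, choose $r'$ with $l_{r'}$ maximal. Apply Lemma~\ref{lem:starve} to Type $j_{s'}$, starting from the state just after the freezing at position $r'-1$. The admission at position $s'$ comes more than $l_{r'}$ steps later, so
\begin{equation}\label{eq:gap}
\kP^{l_{r+1}}\kR_{j_{r+1}}\cdots\kP^{l_s}\kR_{j_s}1\le C\exp\{-\gamma\max(l_{r+1},\dots,l_s)\}.
\end{equation}
This holds at finite states, and by continuity at all states. Hence $\kB$ is a uniformly convergent sum of weakly continuous kernels. This proves everything except positivity.

Since $\pi_{m_r}$ is invariant, it suffices to show that $\kG\kB1>0$ on $\X_{m_r}^*$. If $\sigma_K<m_r$, the system can become empty, and the next arrivals can be of Types $j_r,\dots,j_s$.

Otherwise let $h$ be the first type with $\sigma_h>m_r$. All letters of the block are at most $h$, because position $r$ is free. As in the proof of Lemma~\ref{lem:erg}, the system can reach a state with $q_1=\dots=q_{h-1}=0$ and $0<u_1<\dots<u_{m_r}$. The block has at most $m_r$ letters. Assign them in order to the intervals $(0,u_1),(u_1,u_2),\dots$. With positive probability, an interval with letter $j<h$ contains exactly one arrival, of Type $j$, and an interval with letter $h$ contains none. The next admissions, when frozen, then spell the block.
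\end{proof}

\subsection{Scaling of the admission epochs}

Let $\M^w$ be $\M_z^w$ averaged over the stationary law of $z$. On the scale $x$, the admissions of one block become simultaneous, while the blocks occur at their own rates.

\begin{proposition}\label{prop:scale}
Let $w$ have $d$ blocks.
\begin{itemize}
\item[(a)] For all finite $z$ and all intervals $I_1,\dots,I_d$,
\[
\M_z^w\{\tau_r\in I_{b(r)}\text{ for every free }r\}\le C\prod_{b=1}^d(1+|I_b|).
\]
\item[(b)] For every continuous $\varphi$ with compact support in $[0,\infty)^k$,
\[
x^{-d}\int\varphi(\tau/x)\,\M^w(d\tau)\longrightarrow\nu(w)\int_{0<s_1<\dots<s_d}\varphi(s_{b(1)},\dots,s_{b(k)})\,ds.
\]
\item[(c)] For fixed $L$ let $U_x=\#\{\bn:\mathcal E(\bn)\text{ holds and }\tau_k\le Lx\}$. The family $\{x^{-d}U_x:x\ge1\}$ is uniformly integrable.
\end{itemize}
\end{proposition}

\begin{proof}
The product (\ref{eq:product}) equals $\kG\kB_1\cdots\kG\kB_d$, where $\kB_b$ is the kernel of block $b$.

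(a) From any state and starting time, the expected number of admissions in $I_b$ is at most $C(1+|I_b|)$. Given the first admission of a block, the rest of the block has bounded mass by (\ref{eq:gap}). Now integrate out the blocks from the last to the first.

(b) It suffices to treat $\varphi(\tau)=\prod_r\varphi_r(\tau_r)$. Start $\kG\kB_b\cdots\kG\kB_d$ from a finite state $z$ at time $sx$. Let $f_{b,x}(s,z)$ be $x^{-(d-b+1)}$ times the resulting integral of $\prod_{r:b(r)\ge b}\varphi_r(\tau_r/x)$, and put $f_{d+1,x}=1$. By the argument for (a), these functions are uniformly bounded for $x\ge1$. Let $m$ be the number of servers at the start of block $b$. Put $\phi_b=\prod_{r:b(r)=b}\varphi_r$, $f_{d+1}=1$ and
\[
f_b(s)=\pi_m(\kB_b1)\int_s^\infty\phi_b(s')f_{b+1}(s')\,ds'.
\]
We show by backward induction that $f_{b,x}(s_x,z_x)\to f_b(s)$ whenever $s_x\to s$ and the finite states $z_x$ converge in $\X_m$. We have
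\[
f_{b,x}(s,z)=\frac1x\sum_{n\ge0}E_z\,g_x(s+T_n/x,Z_n),
\]
where
\[
g_x(s,z)=\int\kB_b(z;d\tau,dz')\,f_{b+1,x}(s+\tau_{\rm last}/x,z')\prod_{r:b(r)=b}\varphi_r(s+\tau_r/x)
\]
and $\tau_{\rm last}$ is the last epoch of the block. By Lemma~\ref{lem:block}, the induction hypothesis and Lemma~\ref{app:cmt},
\[
g_x(s_x,z_x)\to\kB_b1(z)\,\phi_b(s)f_{b+1}(s)\quad\text{whenever }(s_x,z_x)\to(s,z).
\]
The functions $g_x$ are uniformly bounded and vanish for $s$ outside a fixed bounded interval. On bounded time intervals, Lemma~\ref{lem:erg} shows that $x^{-1}\sum_nP_{z_x}\{(T_n/x,Z_n)\in\cdot\,\}$ converges weakly to $ds\otimes\pi_m$. A second use of Lemma~\ref{app:cmt} completes the induction. Take $b=1$ and $s=0$, and integrate over $z$.

(c) Consider those $\bn$ counted by $U_x$ with $n_r-n_{r-1}\le\ell$ at every position that is not free. By (\ref{eq:count}) there are at most $n^*(Lx)^d\ell^{k-d}$ of them, and this number divided by $x^d$ has bounded second moment. By (\ref{eq:gap}) and the argument for (a), the expected number of the others is at most $Ce^{-\gamma\ell/2}(1+Lx)^d$. Since $\ell$ is arbitrary, (c) follows.
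\end{proof}

\section{Tail asymptotics}\label{sec:4}

We now work in the stationary $c$-server system. Fix a type $i$ and put
\[
k=\lceil c-\sigma_i\rceil,\qquad\Delta=\sigma_i+k-c\in(0,1).
\]
The drift $\sigma_i-c+N$ in (\ref{eq:fluid}) equals $\Delta$ when $N=k$, and is at most $-(1-\Delta)$ when $N<k$. Let $\W$ be the set of words of length $k$ whose letters are all heavy. For $w\in\W$ put
\[
\Phi_w(x)=x^{d(w)}\prod_{r=1}^k\bF_{j_r}(x),\qquad\kappa(w)=\sum_{r=1}^ka_{j_r}-d(w)>0.
\]
The sum $\Phi=\sum_{w\in\W}\Phi_w$ is regularly varying with index $-\kappa_i$, where $\kappa_i=\min_{w\in\W}\kappa(w)$. We show in Section~\ref{sec:index} that this agrees with (\ref{eq:kappa}). Lemma~\ref{lem:fluid} is always used below with $M>\kappa_i$, so that it fails with probability $o(\Phi(x))$.

\subsection{An upper bound for the tail of $V_i$}

Fix $\eps,H>0$. Let $\mathcal C$ be the event that $k$ customers with service times above $\eps x$ are in service together at some time in $[-Hx,0]$. For $L>H$, let $\mathcal C_L$ be the event that this happens with one of them admitted no later than $-Lx$.

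\begin{lemma}\label{lem:upper}
We have $P(\mathcal C)=O(\Phi(x))$ and $\lim_{L\to\infty}\limsup_{x\to\infty}P(\mathcal C_L)/\Phi(x)=0$. Moreover, $P\{V_i>x\}=O(\Phi(x))$.
\end{lemma}

\begin{proof}
The $k$ customers form a $w$-tuple for some word $w$ of length $k$. A member admitted in $(-n-1,-n]$ has service time above $\max(\eps x,n-Hx)$. Apply Lemma~\ref{lem:dec} and Proposition~\ref{prop:scale}(a) with unit intervals, starting at a time that tends to $-\infty$. The expected number of such $w$-tuples is at most
\begin{equation}\label{eq:tuples}
C\prod_{r\text{ free}}\Big(\sum_{n\ge0}\bF_{j_r}\big(\max(\eps x,n-Hx)\big)\Big)\prod_{r\text{ not free}}\bF_{j_r}(\eps x).
\end{equation}
If $w$ has a light letter, this decays faster than any power of $x$. Otherwise it is $O(\Phi_w(x))$ by Lemma~\ref{app:rv}. For $\mathcal C_L$, the sum for $r=1$ is restricted to $n\ge Lx-1$. For large $L$ this contributes a factor of order $(L-H)^{1-a_{j_1}}$, which proves the second claim.

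Now apply Lemma~\ref{lem:fluid} on $[-Hx,0]$ with $\delta=1$ and $H=2/(1-\Delta)$. If $V_i(-Hx)\le2x$ and $\mathcal C$ does not occur, then $v_i$ vanishes at time $0$. By stationarity, for large $x$,
\[
P\{V_i>x\}\le P\{V_i>2x\}+C\Phi(x).
\]
Iteration and Lemma~\ref{app:rv} give $P\{V_i>x\}\le C\sum_{n\ge0}\Phi(2^nx)=O(\Phi(x))$.
\end{proof}

\subsection{Asymptotic tail probability of $Q_i$}

For $t_1\ge\dots\ge t_k\ge0$ and $y\in(0,\infty)^k$ define
\[
\psi(t,y)=\min\Big\{\rho_it_k,\ \Big(\Delta t_k-\sum_{r=1}^k(t_r-y_r)^+\Big)^+\Big\}.
\]
We will see that $\psi$ is the fluid amount of waiting Type-$i$ work left by $k$ long services of lengths $y_r$ that started $t_r$ time units ago. Note that
\begin{equation}\label{eq:psi}
\psi(t,y)>0\quad\Longrightarrow\quad y_r\ge t_r-\Delta t_k+\psi(t,y)\quad\text{for all }r.
\end{equation}
For $w\in\W$ with $d$ blocks, $\theta>0$ and $0<L\le\infty$, put
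\begin{equation}\label{eq:I}
I_L(w,\theta)=\int_{L>s_1>\dots>s_d>0}\int_{(0,\infty)^k}\one\{\psi((s_{b(r)})_{r\le k},y)>\theta\}\prod_{r=1}^k\frac{a_{j_r}\,dy_r}{y_r^{a_{j_r}+1}}\,ds,
\qquad I(w)=I_\infty(w,\beta_i).
\end{equation}
Where the indicator is one, $s_d>\theta/\rho_i$ and, by (\ref{eq:psi}), $y_r\ge(1-\Delta)s_{b(r)}$. As all $a_j>1$, the integral is finite. It is positive for $L=\infty$, because the indicator is one when $s_d$ is large and $y_r>s_{b(r)}$ for all $r$. Since $\psi$ is homogeneous of degree one,
\begin{equation}\label{eq:homog}
I_\infty(w,\theta)=(\theta/\beta_i)^{-\kappa(w)}I(w).
\end{equation}
This is continuous in $\theta$, so the level sets $\{\psi=\theta\}$ have measure zero.

\begin{theorem}\label{thm:main}
Under A1--A3, for every type $i$ and every $\mu\in(0,\infty]$,
\begin{equation}\label{eq:main}
P\{Q_i>x\}\sim\sum_{w\in\W}\nu(w)\,I(w)\,x^{d(w)}\prod_{r=1}^k\bF_{j_r}(x),\qquad x\to\infty.
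\end{equation}
The constants $\nu(w)$ and $I(w)$, given by (\ref{eq:nu}) and (\ref{eq:I}), are finite and strictly positive.
\end{theorem}

\begin{proof}
Fix $0<\delta<\beta_i/8$, then $\eps\le\min(\eps_0,\delta)$, and then $0<H<L$. Construct the input $\omega$ from time $-Lx$ on. We consider tuples of length $k$ admitted in the window $(-Lx,0]$, and write their admission epochs as $-t_rx$ and their service times as $y_rx$.

\emph{Step 1: counting tuples.} For $\theta>\eps$ let $\Xi(\theta)$ be the number of tuples with $\psi(t,y)>\theta$. By (\ref{eq:psi}), this condition makes all $k$ customers long, and it makes the indicator in Lemma~\ref{lem:dec} equal to one. For a heavy type $j$, the measures $F_j(x\,dy)/\bF_j(x)$ converge weakly on $(\eps,\infty)$ to $a_jy^{-a_j-1}dy$. Words with a light letter are negligible by Proposition~\ref{prop:scale}(a). Since $\psi$ is continuous and its positive level sets are null, Lemma~\ref{lem:dec} and Proposition~\ref{prop:scale}(b) give
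\begin{equation}\label{eq:Xi}
E\,\Xi(\theta)=\sum_{w\in\W}\nu(w)I_L(w,\theta)\Phi_w(x)+o(\Phi(x)).
\end{equation}

\emph{Step 2: there are no other long customers.} Call a tuple of long customers \emph{isolated} if $V_K(-Lx)\le\delta x$ and no other long customer is in service during the window. There is at most one isolated tuple.

Let $\Omega_x$ be the set of inputs for which $V_K(-Lx)\le\delta x$, the initial residual times are at most $\eps x$, and the first $n^*(Lx)$ rows of the array have no entry above $\eps x$. Since $x\bF(\eps x)\to0$, (\ref{eq:count}) gives $P(\Omega_x)\to1$. Suppose that $\omega\in\Omega_x$ and that admissions $\bn$ form a tuple of long customers under $\omega^{\bn,xy}$. The bound $A(Lx)<n^*(Lx)$ in (\ref{eq:count}) also applies to the altered input, so this tuple is isolated. By (\ref{eq:iff}), the expected number of $w$-tuples of long customers that are not isolated is therefore at most
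\[
E[U_x;\Omega_x^c]\prod_{r=1}^k\bF_{j_r}(\eps x).
\]
This is $o(\Phi(x))$ by Proposition~\ref{prop:scale}(c).

\emph{Step 3: the effect of an isolated tuple.} Suppose there is an isolated tuple, and that the approximation of Lemma~\ref{lem:fluid} holds on the window for all $j$. Let $j\le i$. The drift $\sigma_j-c+N$ is negative before $-t_kx$ and non-increasing afterwards. Hence the supremum in (\ref{eq:fluid}), evaluated at time $0$, is attained at $-t_kx$ or at $0$. Moreover,
\[
\frac1x\int_{-t_kx}^0(\sigma_j-c+N(s))\,ds=D-(\sigma_i-\sigma_j)t_k,\qquad D=\Delta t_k-\sum_r(t_r-y_r)^+.
\]
The initial value changes $v_j$ by at most $\delta x$. So $V_i(0)/x$ is within $2\delta$ of $D^+$, and $V_{i-1}(0)/x$ is within $2\delta$ of $(D-\rho_it_k)^+$. For $i=1$ the latter two quantities vanish, since $\Delta\le\rho_1$. As $D^+-(D-\rho_it_k)^+=\psi(t,y)$, we obtain
\begin{equation}\label{eq:approx}
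|\beta_iQ_i(0)/x-\psi(t,y)|\le4\delta.
\end{equation}

\emph{Step 4: conclusion.} Steps 2 and 3 give
\[
P\{Q_i>x\}\ge E\,\Xi(\beta_i+4\delta)-o(\Phi(x)).
\]
Conversely, suppose that $Q_i(0)>x$, that $V_i(-Hx)\le(1-\Delta)Hx$, and that the fluid approximation holds on $[-Hx,0]$. Then $\mathcal C$ occurs, since otherwise $V_i(0)\le\delta x<\beta_ix$. Unless $\mathcal C_L$ occurs, a tuple of long customers is admitted in the window. By Steps 2 and 3,
\[
P\{Q_i>x\}\le E\,\Xi(\beta_i-4\delta)+P\{V_i>(1-\Delta)Hx\}+P(\mathcal C_L)+o(\Phi(x)).
\]
By Lemma~\ref{lem:upper}, the second term is at most $(CH^{-\kappa_i}+o(1))\Phi(x)$. The right-hand side of (\ref{eq:main}) is of the same order as $\Phi(x)$. Divide both inequalities by it and use (\ref{eq:Xi}), (\ref{eq:homog}) and Lemma~\ref{lem:upper}. Letting $x\to\infty$, $L\to\infty$, $H\to\infty$ and $\delta\to0$, in this order, proves (\ref{eq:main}).
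\end{proof}

\begin{remark}
Let $c=1$, $K=2$, $a_1<a_2$ and $i=2$. The word $(1)$ dominates. It has $\nu=\lambda_1$ and $I=\int_{1/\lambda_2}^\infty(\beta_2+(1-\sigma_2)s)^{-a_1}ds$, so
\[
P\{Q_2>x\}\sim\frac{\lambda_1\lambda_2^{a_1-1}}{(a_1-1)(1-\sigma_2)(1-\rho_1)^{a_1-1}}\,x\bF_1(x).
\]
This agrees with Theorems 4.1 and 4.2 of \cite{LZ}, averaged over the server's status.
\end{remark}

\subsection{The tail index}\label{sec:index}

Recall that $\alpha_r=\min\{a_j:\sigma_{j-1}<m_r\}$. It is the smallest tail index among the types that are not starved when $r-1$ servers are frozen. It is non-decreasing in $r$, and $\alpha_1<\infty$. Terms of (\ref{eq:kappa}) with $\alpha_p=\infty$ are taken to be infinite.

Let $\alpha_p<\infty$. For $r\le p$ choose $j_r$ attaining $\alpha_r$, and put $j_r=j_p$ for $r>p$. The first $p$ positions of this word are free, so $\kappa(w)$ is at most the $p$th term of (\ref{eq:kappa}).

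Conversely, if the blocks of $w$ have lengths $\ell_b$ and start at positions $r_b$, then
\[
\kappa(w)\ge\sum_b(\ell_b\alpha_{r_b}-1).
\]
Minimize the right-hand side over all divisions of $\{1,\dots,k\}$ into intervals, and take a minimizer with the most intervals. Suppose that an interval other than the last starts at $r$ and has length at least two. Let the next one start at $r'$ and have length $\ell'$. Splitting off the point $r'-1$ changes the sum by $\alpha_{r'-1}-1-\alpha_r$, which must be positive. But then merging the two intervals changes the sum by $1-\ell'(\alpha_{r'}-\alpha_r)<0$, a contradiction. So only the last interval can have length greater than one, and the minimum is one of the terms of (\ref{eq:kappa}). We have proved the following theorem.

\begin{theorem}\label{thm:index}
Under A1--A3, $P\{Q_i>x\}$ is regularly varying with index $-\kappa_i$, where $\kappa_i$ is given by (\ref{eq:kappa}). In particular, if only Type $K$ is heavy, then
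\[
\kappa_i=a_K\lceil c-\sigma_i\rceil-\lceil c-\sigma_{K-1}\rceil,\qquad i<K.
\]
\end{theorem}

In the last formula, $\kappa_i$ increases by one each time the traffic of Types $i+1,\dots,K-1$ pushes $\sigma_{K-1}$ past an integer.

\subsection{Waiting times and the servers' status}

Let $W_i$ be the stationary waiting time of Type $i$. Parts (b) and (c) below are multi-server counterparts of the quantities called PO-0 and PQ-2 in \cite{LZ}.

\begin{theorem}\label{thm:status}
Under A1--A3, the following hold as $x\to\infty$.
\begin{itemize}
\item[(a)] If $i<K$ or $\mu=\infty$, then $P\{W_i>x\}\sim P\{Q_i>\lambda_ix\}$.
\item[(b)] If $\mu<\infty$, then
\[
P\{Q_K>x,\ \text{some server is idle}\}\sim\frac{\lambda_K}{\mu}\,\frac{\kappa_K}{\kappa_K+1}\,\frac{P\{Q_K>x\}}{x}.
\]
\item[(c)] Let Type $j\ge2$ be heavy, let $w=(j,\dots,j)$ have length $c$, and put $d=\lceil c-\sigma_{j-1}\rceil$. Then
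\[
P\{Q_1>x,\ \text{all servers hold Type }j\}\sim\frac{\nu(w)\,\lambda_1^{ca_j-d}}{(d-1)!\,(a_j-1)^{d-1}(ca_j-d)}\,x^d\,\bF_j(x)^c.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The wait of a Type-$i$ customer does not depend on later Type-$i$ arrivals. By the distributional Little's law \cite{HN}, $Q_i$ is distributed as $\Lambda_i(W_i)$, with $\Lambda_i$ independent of $W_i$. For $0<\eta<1$ this gives
\[
P\{Q_i>(1+\eta)\lambda_ix\}-Ce^{-\gamma x}\le P\{W_i>x\}\le(1+o(1))P\{Q_i>(1-\eta)\lambda_ix\}.
\]
Now use regular variation and let $\eta\to0$.

(b) Equating the rates at which the orbit crosses a level in the two directions gives
\[
\mu n\,P\{Q_K=n,\ \text{some server is idle}\}=\lambda_KP\{Q_K=n-1,\ \text{all servers are busy}\}.
\]
So the probability in (b) is $O(P\{Q_K>x\}/x)$, and $P\{Q_K>x,\text{ all busy}\}\sim P\{Q_K>x\}$. Divide the identity by $\mu n$ and sum over $n>x$. Summation by parts and Lemma~\ref{app:rv} give (b).

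(c) The free positions of $w$ are $1,\dots,d$. All servers hold Type $j$ at time $0$ exactly when some $w$-tuple, necessarily unique, is still entirely in service. The first queue was empty at the last admission of this tuple, so $Q_1(0)$ counts the Type-1 arrivals since then. By (\ref{eq:iff}) and the strong Markov property at $\tau_c$, the tuples admitted in $(-Lx,0]$ contribute
\[
\int_{\tau_c\le Lx}P\{\Lambda_1(Lx-\tau_c)>x\}\prod_{r=1}^c\bF_j(Lx-\tau_r)\,\M^w(d\tau).
\]
Without its first factor this integral is a probability. Hence tuples whose last member has age below $x/(2\lambda_1)$ contribute $O(e^{-\gamma x})$, uniformly in $L$. Among the other tuples, those whose first member is older than $Lx$ contribute $O(L^{1-a_j})x^d\bF_j(x)^c$, as in (\ref{eq:tuples}).

To the remaining part apply Proposition~\ref{prop:scale}(b), the law of large numbers for $\Lambda_1$, and Lemma~\ref{app:rv}. Letting $L\to\infty$, we find that the probability in (c), divided by $x^d\bF_j(x)^c$, tends to
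\[
\nu(w)\int_{s_1>\dots>s_d>1/\lambda_1}(s_1\cdots s_{d-1})^{-a_j}s_d^{-(c-d+1)a_j}\,ds.
\]
This equals the stated constant.
\end{proof}

\subsection{Tail equivalence}

We now show the retrial rate as a subscript. In (\ref{eq:main}), only the rates of bursts can depend on $\mu$. By Remark~\ref{rem:pi}, a burst starting at a position $r$ with $\sigma_K>m_r$ has a rate independent of $\mu$. Words with $\kappa(w)>\kappa_i$ are negligible. Finally, $m_k=\lceil\sigma_i\rceil$, so all positions of all words are free when $\sigma_{K-1}<\lceil\sigma_i\rceil$. These observations prove the next theorem.

\begin{theorem}\label{thm:equiv}
Assume A1--A3. Suppose that, in every $w\in\W$ with $\kappa(w)=\kappa_i$, each burst starts at a position $r$ with $\sigma_K>c-r+1$. Then
\[
P_\mu\{Q_i>x\}\sim P_\infty\{Q_i>x\}\qquad\text{for every }\mu>0.
\]
The condition holds if $\sigma_{K-1}<\lceil\sigma_i\rceil$, and in particular if $i\ge K-1$ or $c=1$. In that case
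\[
P_\mu\{Q_i>x\}\sim x^k\sum_{w\in\W}I(w)\prod_{r=1}^k\lambda_{j_r}^{[c-r+1]}\,\bF_{j_r}(x),
\]
with the explicit rates (\ref{eq:flow}).
\end{theorem}

The condition cannot be dropped. Fix any heavy, spread-out distribution $F_3$, and consider the system
\begin{equation}\label{eq:example}
c=2,\quad K=3,\quad F_1=F_2=\text{Exp}(1),\quad\lambda_1=\tfrac12,\quad\lambda_2=\tfrac32-\delta,\quad\lambda_3=\delta^{3/2}.
\end{equation}
We take $\delta\le1/4$ so small that $\sigma_3<2$. Then A1--A3 hold.

\begin{theorem}\label{thm:fail}
In the system (\ref{eq:example}), $P_\mu\{Q_1>x\}\sim C_{\mu,\delta}\,x\bF_3(x)^2$ with $0<C_{\mu,\delta}<\infty$ for every $\mu\in(0,\infty]$, and
\[
\lim_{\delta\downarrow0}\ \limsup_{\mu\downarrow0}\ \frac{C_{\mu,\delta}}{C_{\infty,\delta}}=0.
\]
\end{theorem}

\begin{proof}
Here $k=2$ and $\W$ consists of the word $w=(3,3)$, which is a single burst because $\sigma_2>1$. By Theorem~\ref{thm:main} and Remark~\ref{rem:pi},
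\[
C_{\mu,\delta}=I(w)\,\lambda_3\,E_\mu h_\mu(Z).
\]
Here $Z=(q,u)$ describes the waiting customers and the other server just after a typical Type-3 admission. The function $h_\mu(z)=\kG\kR_31(z)$ is the expected total number of Type-3 admissions in the one-server system started from $z$. By Lemma~\ref{lem:starve}, $h_\mu\le C_0$ for a constant $C_0$ independent of $\mu$ and $\delta$.

In $Z$ we have $q_1=q_2=0$, and $q_3$ has the stationary law of $Q_3$. To see this, let directly admitted customers pass through the orbit instantaneously. Level crossing then shows that the number left behind at an admission has the same law as the number found by an arrival, and Poisson arrivals see time averages.

As $I(w)$ does not depend on $\mu$, it suffices to prove two facts.

\medskip
\noindent\emph{Fact 1: $\liminf_{\delta\downarrow0}E_\infty h_\infty(Z)>0$.}
The number of customers of Types 1 and 2 in the system dominates a stationary $M/M/1$ queue with arrival rate $2-\delta$ and service rate $2$. With probability tending to one as $\delta\downarrow0$, that queue exceeds $\delta^{-7/8}$ at time $0$. By Kolmogorov's inequality, it then stays above $2$ until time $\delta^{-13/8}$, except with probability $O(\delta^{1/8})$. No Type-3 customer is admitted in this period, while one arrives with probability $1-\exp(-\delta^{-1/8})$. Hence $P\{q_3\ge1\}\to1$.

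If the other server holds a customer of Type 1 or 2, then $u$ is exponential with mean one. If it holds a Type-3 customer and $u>R$, the two customers form a $(3,3)$-tuple whose first service time exceeds $R$. By Lemma~\ref{lem:dec}, such tuples occur at rate at most $\lambda_3C_0\bF_3(R)$. Thus
\[
P\{u>R\}\le e^{-R}+C_0\bF_3(R)\le1/2
\]
for some $R$ independent of $\delta$. If $q_3\ge1$ and $u\le R$, another Type-3 customer is admitted provided that no customer of Type 1 or 2 arrives within time $R$. So $h_\infty(Z)\ge e^{-2R}$ on this event, and Fact~1 follows.

\medskip
\noindent\emph{Fact 2: $\lim_{\delta\downarrow0}\limsup_{\mu\downarrow0}E_\mu h_\mu(Z)=0$.}
A Type-3 admission by time $t$ requires a Type-3 arrival or a retrial by one of the $q_3$ orbiting customers. So Lemma~\ref{lem:starve} gives, for every $t$,
\[
h_\mu(z)\le\sum_{n\ge1}\min\big\{Ce^{-\gamma n},\ (\lambda_3+\mu q_3)t+Ce^{-\gamma t}\big\}.
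\]
Thus $h_\mu(z)\to0$ uniformly as $\lambda_3+\mu q_3\to0$. Since $h_\mu\le C_0$, it remains to show that for each $\eta>0$,
\begin{equation}\label{eq:small}
\lim_{\delta\downarrow0}\limsup_{\mu\downarrow0}P_\mu\{\mu Q_3>\eta\}=0.
\end{equation}

Fix $\delta$. By Lemma~\ref{lem:tight} with $j=2$, the stationary workload of Types 1 and 2 is tight uniformly in $\mu$. Their work arrives at rate $2-\delta$. So there is a $T$, independent of $\mu$, such that the work done on them in $[0,T]$ exceeds $(2-3\delta/4)T$ with probability at most $\delta$. The work done on Type~3 has mean $\rho_3T$, and exceeds $\delta T/4$ with probability at most $4\beta_3\sqrt\delta$. Outside these two events, the time $D$ in $[0,T]$ during which some server is idle is at least $\delta T/4$.

The expected number of successful retrials in $[0,T]$ is at most $EA_3(T)=\lambda_3T$. Also $Q_3(t)\ge Q_3(0)-A_3(T)$ on $[0,T]$. Hence
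\[
E[\mu Q_3(0)D]\le\lambda_3T(1+\mu T).
\]
By Markov's inequality,
\[
P_\mu\{\mu Q_3>\eta\}\le\delta+4\beta_3\sqrt\delta+4\sqrt\delta\,(1+\mu T)/\eta.
\]
This proves (\ref{eq:small}), and with it the theorem.
\end{proof}

\begin{remark}
Merging Types 1 and 2 in (\ref{eq:example}) gives the two-type model of \cite{LZ} with two servers, and leaves the rate of the burst unchanged. In that model both marginal tails are insensitive to $\mu$, by Theorem~\ref{thm:equiv}. By Theorem~\ref{thm:status}(c), however, for small $\delta$ the tail of the priority queue on the event that both servers hold low-priority customers does depend on $\mu$.
\end{remark}

We close with an interpretation of (\ref{eq:kappa}). A queue of size $x$ requires $k$ servers to be held for a time of order $x$. A type that still has access to the servers has of order $x$ opportunities to start a long service, so one such service has probability of order $x\bF_j(x)$. A type that has just become starved has only a bounded expected number of opportunities left, so each further long service costs $\bF_j(x)$. One most likely scenario therefore takes the first $p$ servers one at a time, each by the heaviest type that still has access. The remaining $k-p$ servers are taken in a burst immediately after the $p$th. A single long service is governed by an admission rate, which retrials cannot change. A burst is governed by the short-term behaviour of the system, which retrials can change as long as the orbit is not saturated. For this reason the rates of bursts are given by stationary expectations rather than in closed form. Integer values of the $\sigma_j$ are not covered here; the results of \cite{BM} indicate that they need a separate analysis.

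\appendix
\section{Appendix: results from the literature}

A positive measurable function $f$ is regularly varying with index $-a$ if $f(sx)/f(x)\to s^{-a}$ as $x\to\infty$, for every $s>0$.

\begin{lemma}[Section 1.5 of \cite{BGT}]\label{app:rv}
Let $f$ be regularly varying with index $-a<0$. The convergence above is uniform for $s\ge s_0>0$, and $\sum_{n\ge0}f(2^nx)=O(f(x))$. If $a>1$, then $\int_x^\infty f(t)\,dt\sim xf(x)/(a-1)$.
\end{lemma}

\begin{lemma}[maximal form of Bennett's inequality; see \cite{Freedman}]\label{app:bennett}
Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_r|\le b$ and $\sum_rE\xi_r^2\le v$. Then, for $y>0$,
\[
P\Big\{\max_{l\le n}|\xi_1+\dots+\xi_l|\ge y\Big\}\le2\Big(\frac{ev}{by}\Big)^{y/b}.
\]
\end{lemma}

\begin{lemma}[Section VII.1 of \cite{APQ}]\label{app:renewal}
Consider a delayed renewal process whose interarrival distribution $G$ is spread out and has finite mean $\beta$. Its forward recurrence time converges in total variation to the distribution with density $(1-G)/\beta$.
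\end{lemma}

\begin{lemma}[extended continuous mapping theorem; see \cite{VW}, Section 1.11]\label{app:cmt}
Let finite measures $\zeta_x$ converge weakly to $\zeta$ on a Polish space, and let all $\zeta_x$ be carried by a dense Borel set $S$. Let $f_x$ be uniformly bounded measurable functions on $S$, and let $f$ be continuous. If $f_x(z_x)\to f(z)$ whenever $z_x\in S$ and $z_x\to z$, then $\zeta_x(f_x)\to\zeta(f)$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{APQ} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer, New York.

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1989). \emph{Regular Variation}. Cambridge University Press.

\bibitem{BM} Blanchet, J. and Murthy, K. (2015). Tail asymptotics for delay in a half-loaded $GI/GI/2$ queue with heavy-tailed job sizes. arXiv:1502.04431.

\bibitem{FAM} Falin, G.I., Artalejo, J.R. and Martin, M. (1993). On the single server retrial queue with priority customers. \emph{Queueing Systems} 14, 439--455.

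\bibitem{FK06} Foss, S. and Korshunov, D. (2006). Heavy tails in multi-server queue. \emph{Queueing Systems} 52, 31--48.

\bibitem{FK12} Foss, S. and Korshunov, D. (2012). On large delays in multi-server queues with heavy tails. \emph{Mathematics of Operations Research} 37, 201--218.

\bibitem{Freedman} Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

\bibitem{HN} Haji, R. and Newell, G.F. (1971). A relation between stationary queue and waiting time distributions. \emph{Journal of Applied Probability} 8, 617--620.

\bibitem{SPLIT} Li, Z., Harchol-Balter, M. and Scheller-Wolf, A. (2026). SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749.

\bibitem{Dyna} Li, Z., Harchol-Balter, M. and Scheller-Wolf, A. (2026). DynaSPLIT: Strong tail-optimal scheduling for the $M/G/n$ with heavy-tailed job sizes. arXiv:2610.17329.

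\bibitem{LMZ} Liu, B., Min, J. and Zhao, Y.Q. (2018). Refined tail asymptotic properties for the $M^X/G/1$ retrial queue. arXiv:1801.02525.

\bibitem{LZ10} Liu, B. and Zhao, Y.Q. (2010). Analyzing retrial queues by censoring. \emph{Queueing Systems} 64, 203--225.

\bibitem{LZ} Liu, B. and Zhao, Y.Q. (2019). Tail asymptotics for the $M_1,M_2/G_1,G_2/1$ retrial queue with priority. arXiv:1901.05342.

\bibitem{Mas} Masuyama, H. (2013). Subexponential tail equivalence of the queue length distributions of $BMAP/GI/1$ queues with and without retrials. arXiv:1310.4608.

\bibitem{PD} Phung-Duc, T. (2019). Retrial queueing models: a survey on theory and applications. arXiv:1906.09560.

\bibitem{SW} Scheller-Wolf, A. (2003). Necessary and sufficient conditions for delay moments in FIFO multiserver queues with an application comparing $s$ slow servers with one fast one. \emph{Operations Research} 51, 748--758.

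\bibitem{SLL} Shang, W., Liu, L. and Li, Q.-L. (2006). Tail asymptotics for the queue length in an $M/G/1$ retrial queue. \emph{Queueing Systems} 52, 193--198.

\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{WCP} Walraevens, J., Claeys, D. and Phung-Duc, T. (2018). Asymptotics of queue length distributions in priority retrial queues. arXiv:1801.06993.

\bibitem{Whitt} Whitt, W. (2000). The impact of a heavy-tailed service-time distribution upon the $M/GI/s$ waiting-time distribution. \emph{Queueing Systems} 36, 71--87.

\bibitem{Yam} Yamamuro, K. (2012). The queue length in an $M/G/1$ batch arrival retrial queue. \emph{Queueing Systems} 70, 187--205.

\bibitem{ZBM} Zwart, B., Borst, S. and Mandjes, M. (2004). Exact asymptotics for fluid queues fed by multiple heavy-tailed on--off flows. \emph{Annals of Applied Probability} 14, 903--957.

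\end{thebibliography}

\end{document}
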